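\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\xh}{\hat{x}}
\newcommand{\mh}{\hat{\mu}}
\newcommand{\Sh}{\hat{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\emin}{\mathrm{eig}_{\min}}
\newcommand{\emax}{\mathrm{eig}_{\max}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sgn}{\mathrm{sign}}

\begin{document}
\title{Error Bounds for Regularized Modified BPDN Computable from the Data Alone, Beyond the Square-Root Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized modified BPDN (reg-mod-BPDN) reconstructs a signal of length $m$ from $n<m$ noisy measurements, using an erroneous support estimate $T$ and an erroneous estimate of the values on $T$. Lu and Vaswani bounded its error by a quantity computable in polynomial time. Evaluating that quantity requires the true support and the true magnitudes outside $T$. We obtain upper and lower error bounds that need only the data and the sizes of the noise and of the prior error. They hold with high probability for every matrix, support and choice of magnitudes, and for all penalty levels at once, when the signs outside $T$ are random. No sparsity is assumed. For BPDN with unit-norm columns of coherence $\nu$, we show that the residual controls the error whenever the estimated support has size $o(\nu^{-2}/\log^4m)$ and the eigenvalues of its Gram matrix exceed $1/2$ by a fixed margin. The threshold $1/2$ is sharp. For Gaussian matrices, the new bound certifies noise-level accuracy with order $n/\log^5m$ entries missing from $T$, whereas the earlier bound can account for at most $14\sqrt n$ of them.
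\end{abstract}

\begin{IEEEkeywords}
compressive sensing, partially known support, a posteriori error bounds, random signs
\end{IEEEkeywords}

\section{Introduction}

This paper is about certifying the accuracy of a sparse reconstruction. An unknown $x\in\mathbb R^m$ is observed through
\begin{equation}
y=Ax+w,
\end{equation}
where $A$ is $n\times m$, $n<m$, and $w$ is noise. We are also given a guess $T$ of the support of $x$ and a guess $\mh_T$ of its values there. The set $\Delta=\supp(x)\setminus T$ contains the misses. Lu and Vaswani \cite{LV} proposed reg-mod-BPDN, whose output $\xh$ minimizes
\begin{equation}\label{obj}
L(b)=\gamma\|b_{T^c}\|_1+L_1(b),\qquad
L_1(b)=\tfrac12\|y-Ab\|_2^2+\tfrac\lambda2\|b_T-\mh_T\|_2^2 .
\end{equation}

Their main result \cite[Theorems 1--3]{LV} bounds $\|x-\xh\|_2$ by a minimum over subsets of $\Delta$ whose exact recovery coefficient (ERC) is positive. It has three limitations. Its inputs include $\Delta$ and the magnitudes of $x_\Delta$, so it can be evaluated on training data but not on the signal being reconstructed. Its condition-free form holds for one value of $\gamma$, which depends on the same unknowns. Finally, for Gaussian matrices the ERC is positive only on subsets of size $O(\sqrt n)$.

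We remove all three limitations under a symmetry assumption on the signs, which the simulation model of \cite{LV} satisfies. Our contributions are as follows.
\begin{enumerate}
\item We bound the error from above and below using only the residual, the coherence, and eigenvalues on the {\em estimated} support (Theorem \ref{t1}). The bounds hold for all $\gamma$ simultaneously. Nothing is assumed about the size or conditioning of $\Delta$.
\item We show that the eigenvalue threshold in this result is sharp, and that its range of support sizes is sharp up to logarithms (Proposition \ref{p1}).
\item We derive a polynomial-time bound that needs no sufficient conditions, and we bound how far it can exceed the true error (Theorem \ref{t2}).
\item For Gaussian matrices, we prove that it reaches the noise level for $|\Delta|$ up to order $n/\log^5m$, and that even the exponential-time bound of \cite{LV} stops at order $\sqrt n$ (Theorem \ref{t3}).
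\end{enumerate}

\subsection{Notations and Problem Definition}
We write $J=T^c$ and assume $J\ne\emptyset$. A prime denotes transposition. Subscripts select entries ($b_S$), columns ($A_S$) or blocks ($G_{SS}$). An unmarked norm is the Euclidean norm or the spectral norm. The vector $x^{(k)}$ is $x_J$ with its $k$ entries of largest magnitude set to zero, with ties broken by index. The letters $c,C$ denote positive absolute constants.

We know $A,y,T,\mh_T$, the parameters $\gamma>0$ and $\lambda\ge0$, and numbers $\eps,\eta$ with
\begin{equation}\label{levels}
\|w\|\le\eps,\qquad \|x_T-\mh_T\|\le\eta .
\end{equation}
Given $\alpha\in(0,1)$, we want a bound on $\|x-\xh\|$ that is computed from these in polynomial time and fails with probability at most $\alpha$.

\subsection{Related Work}
The bounds of \cite{LV}, reviewed in \cite{VZ}, extend Tropp's ERC analysis of BPDN \cite{Tr06}. Computable bounds that need the size of the support, but not the support itself, are given in \cite{JN1,JN2,TN}. Unless $A$ is nearly square, their conditions can hold only at sparsity $O(\sqrt n)$. The restricted isometry property (RIP) goes further, but there is evidence that it cannot be certified efficiently past this square-root bottleneck \cite{DKWB}.

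Closest in aim are the a posteriori bounds of Gribonval, Figueras i Ventura and Vandergheynst \cite{GFV} and of Babaie-Zadeh, Jutten and Mohimani \cite{BJM}. They compare an estimate with a vector that is known to be sparse. They use the least singular value over {\em all} column subsets of a given size. Coherence $\nu$ controls this value up to size about $1/\nu$, which is $O(\sqrt n)$ for $m\ge2n$. We inspect one subset and reach size $\nu^{-2}$, up to logarithms.

Random signs are a standard way to pass the bottleneck in recovery theorems \cite{CR,Tr08,CP}. Those theorems need the true support to be well conditioned, which the user cannot check. Tropp's sparsity gap \cite{Tr10} is closer to our setting. It shows that exact sparse representations of a generic signal must overlap, at sizes up to order $\nu^{-2}$. It is a noise-free rank statement and gives no error bound.

The error can also be estimated by holding out independent random rows \cite{Ward}, or from the residual when the design is Gaussian \cite{BEM}. These methods rely on the distribution of the rows. Our result applies to any single fixed matrix.

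Our proof uses Maurey's empirical method with chaining, as in Rudelson and Vershynin \cite{RV}. One step resembles the offset Rademacher method of \cite{LRS}. Random column signs were combined with the RIP in \cite{KW}; we do not assume the RIP.

\subsection{Some Related Approaches}
Two simpler approaches fail. The first is to substitute the estimated support for $\Delta$ in the bound of \cite{LV}. In Proposition \ref{p1}, the estimated support has positive ERC and the residual tends to zero, yet the relative error tends to one for every sign pattern.

The second is to prove concentration for one candidate support and take a union bound. A quadratic form in random signs can deviate by a constant with probability $e^{-O(1/\nu)}$. There are about $m^k$ supports of size $k$, so this argument does not pass $k\approx1/\nu$.

\subsection{Paper Organization}
Sec. II gives the model. Sec. III states the main bound and outlines its proof. Sec. IV removes its sufficient condition, and Sec. V compares the result with \cite{LV}. We conclude in Sec. VI. The longer proofs are in the Appendix.

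\section{Reg-mod-BPDN and the Sign Model}
We assume throughout that $H=A_T'A_T+\lambda I$ is invertible. This is automatic for $\lambda>0$, and \cite{LV} needs it as well. Call $b$ {\em fitted} if $b_T$ minimizes $L_1$ for the given $b_J$, that is,
\begin{equation}\label{fit}
b_T=\mh_T+H^{-1}A_T'(y-A_T\mh_T-A_Jb_J).
\end{equation}
Every minimizer of (\ref{obj}) is fitted. So is every minimizer $c(S)$ of $L_1$ among vectors supported on $T\cup S$, for $S\subseteq J$. Mod-BPDN corresponds to $\lambda=0$. BPDN corresponds to $\lambda=0$ and $T=\emptyset$, and then every vector is fitted.

\begin{assum}\label{a1}
The set $T$ and the weight $\lambda$ are fixed, and one of the following holds.
\begin{itemize}
\item[(a)] $A$ and the magnitudes $|x_j|$, $j\in J$, are fixed, and the signs of these entries are independent and uniform.
\item[(b)] $x_J$ is fixed, and the law of $A$ is unchanged when any columns indexed by $J$ are negated.
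\end{itemize}
\end{assum}
The vectors $w$, $x_T$ and $\mh_T$ are arbitrary subject to (\ref{levels}), and may depend on the signs. Case (b) covers every fixed signal, and holds for any matrix whose columns are randomly modulated before sensing.

\subsection{Limitations and Assumptions}
Some assumption is necessary. Adding to $x$ a null vector of $A$ supported on $J$ leaves the data unchanged, so no finite function of the data bounds the error for all $x$ when such vectors exist.

Our bounds are valid for all matrices, but finite only for incoherent ones. Their constants are explicit but large, so the gain in sparsity is asymptotic. The deterministic results of \cite{LV} remain useful for small or coherent problems when $\Delta$ is known. They also give uniqueness and support containment, which we do not claim.

\section{Bounding the Reconstruction Error}

\subsection{Definitions}
Let $\Lambda=\lceil\ln(8m/\alpha)\rceil$, so that $\Lambda\ge3$. Put
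\begin{equation}
M=I-A_TH^{-1}A_T',\quad Z=H^{-1}A_T'A_J,\quad
\Gamma_1=A_J'MA_J,\quad \Gamma_2=I+Z'Z .
\end{equation}
For a symmetric matrix $\Gamma$ indexed by $J$, let $G$ be $\Gamma$ with its diagonal set to zero, and let $\nu=\max_{i,j}|G_{ij}|$. For $S\subseteq J$ define
\begin{align}
\ell(\Gamma,S)&=\min_j\Gamma_{jj}+2\,\emin(G_{SS})-85\Lambda^2\nu\sqrt{|S|+1},\label{ell}\\
u(\Gamma,S)&=\max_j\Gamma_{jj}+2\,\emax(G_{SS})+85\Lambda^2\nu\sqrt{|S|+1}.
\end{align}
Both eigenvalues are taken to be zero when $S=\emptyset$. Write $\ell_i(S)$ and $u_i(S)$ for these quantities when $\Gamma=\Gamma_i$. If $\ell_1(S)>0$, set
\begin{equation}
f_+(S)=\sqrt{\frac{u_2(S)}{\ell_1(S)}},\qquad
f_-(S)=\sqrt{\frac{\max\{\ell_2(S),1\}}{u_1(S)}} .
\end{equation}
Finally, define the residual and two noise levels by
\begin{equation}
r(b)=\sqrt{2L_1(b)},\quad
\eps_1=\sqrt{\eps^2+\lambda\eta^2},\quad
\eps_2=\|H^{-1}A_T'\|\eps+\lambda\|H^{-1}\|\eta .
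\end{equation}
For BPDN these reduce to $\Gamma_1=A'A$, $\Gamma_2=I$, $\eps_1=\eps$ and $\eps_2=0$.

\subsection{Reconstruction error bound}
\begin{theorem}\label{t1}
Under Assumption \ref{a1}, the following holds with probability at least $1-\alpha$. Every fitted $b$ for which $S=\supp(b_J)$ satisfies $\ell_1(S)>0$ obeys
\begin{equation}\label{main}
f_-(S)\big(r(b)-\eps_1\big)-\eps_2\ \le\ \|x-b\|\ \le\
U(b):=f_+(S)\big(r(b)+\eps_1\big)+\eps_2 .
\end{equation}
In particular, this holds simultaneously for all $\gamma>0$ and all minimizers $\xh$ of (\ref{obj}) whose support $\Sh=\supp(\xh_J)$ satisfies $\ell_1(\Sh)>0$.
\end{theorem}

\begin{corollary}[mod-BPDN and BPDN]\label{c1}
Taking $\lambda=0$ gives the bounds for mod-BPDN. For BPDN with unit-norm columns of coherence $\nu$ and $\Sh\ne\emptyset$, the upper bound reads
\begin{equation}\label{bpdn}
\|x-\xh\|\le
\frac{\|y-A\xh\|+\eps}
{\sqrt{2\,\emin(A_{\Sh}'A_{\Sh})-1-85\Lambda^2\nu\sqrt{|\Sh|+1}}}
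\end{equation}
whenever the expression under the root is positive.
\end{corollary}

Thus the user solves (\ref{obj}), examines the columns that were selected, and obtains an interval that contains the true error. The interval accounts for all entries of $x$ that were not selected, even if their columns are linearly dependent.

The factor $2$ in (\ref{ell}) produces the eigenvalue threshold $1/2$ in (\ref{bpdn}). It cannot be reduced.

\begin{proposition}\label{p1}
Let $T=\emptyset$, $\lambda=0$ and $w=0$.
\begin{enumerate}
\item For each odd $m\ge3$, there is an $(m-1)\times m$ matrix with unit-norm columns and $\nu=1/(m-1)$ such that, for all $x\in\{\pm1\}^m$ and $0<\gamma\le1$, the BPDN solution has $\emin(G_{\Sh\Sh})>-1/2$ and positive ERC on $\Sh$. As $\gamma\to0$, its residual tends to $0$ and its error tends to $\|x\|$.
\item For each power of two $n$, there is an $n\times2n$ matrix with unit-norm columns, and a choice of magnitudes, with the following property. For every sign pattern, some $b$ with support $S$ has $G_{SS}=0$, $|S|\le\nu^{-2}$, $r(b)=0$ and $\|x-b\|=\sqrt2\|x\|$.
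\end{enumerate}
\end{proposition}

The proof is in Appendix A. In part 1, $\Lambda^2\nu\sqrt{|\Sh|+1}\to0$ as $m\to\infty$. Hence Theorem \ref{t1} becomes false if the $2$ in (\ref{ell}) is replaced by a smaller number, whatever constant replaces $85$. Part 2 shows that the range $|S|\lesssim\nu^{-2}\Lambda^{-4}$ is optimal apart from the logarithms.

\begin{remark}[passing the test without the RIP]
Let $A$ be any matrix with $\ell_1(\Delta)>0$, let $\eps=\eta=0$, and write $\Gamma=\Gamma_1$. Then $\emin(\Gamma_{\Delta\Delta})>85\Lambda^2\nu\sqrt{|\Delta|}$, so $\|\Gamma_{\Delta\Delta}^{-1}\Gamma_{\Delta j}\|\le1/(85\Lambda^2)$ for $j\in J\setminus\Delta$. By Hoeffding's inequality, $|\Gamma_{j\Delta}\Gamma_{\Delta\Delta}^{-1}\sgn(x_\Delta)|<1$ for all these $j$ with probability at least $1-\alpha$. This is Fuchs' condition \cite{Fu}, which gives $\Sh=\Delta$ for all small $\gamma$. The test is then passed, and $U(\xh)\to0$ as $\gamma\to0$.
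\end{remark}

\begin{remark}[recursive reconstruction]
In the dynamic algorithm of \cite{LV}, $T$ comes from earlier frames and may depend on the signs. Bound (\ref{bpdn}) still applies if all entries of each frame have random signs, because it holds for every estimate, with $\Sh$ its full support. A union bound covers many frames, with no independence between them.
\end{remark}

\subsection{Proof Outline}
Let $h=x_J-b_J$. Up to noise, $r(b)^2$ equals $h'\Gamma_1h$ and $\|x-b\|^2$ equals $h'\Gamma_2h$. We must therefore control $h'Gh$, although $h$ is not supported on $S$ and $S$ depends on the signs.
\begin{enumerate}
\item We bound the correlation of $x_J$ with soft-thresholded versions of $Gg$, uniformly in $g$. The bound involves only the coordinates that survive the threshold (Lemma \ref{l1}).
\item By duality we obtain a surrogate $\tilde h$ that is {\em supported on $S$}, has norm at most $\sqrt2\|h\|$, and satisfies $G\tilde h\approx Gh$ (Lemma \ref{l2}). This is the main new step.
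\item We control the small entries of $x_J$ (Lemma \ref{l3}) and deduce $h'Gh\approx\tilde h'G\tilde h$. The right side is governed by the eigenvalues of $G_{SS}$ (Lemma \ref{l4}).
\end{enumerate}
Appendix B states the lemmas and derives the theorem. Appendix D proves the lemmas.

\section{Tight Bounds without Sufficient Conditions}
If $\Sh$ fails the test, we can certify a sparser vector and add its distance to $\xh$. This adapts the sorting idea of \cite[Theorem 3]{LV}, with the entries of $\xh$ in place of those of $x$.

Set $U(b)=\infty$ when $\ell_1(\supp(b_J))\le0$. Let $S_k$ index the $k$ entries of $\xh_J$ of largest magnitude, and define
\begin{equation}
B(\xh)=\min\Big\{U(\xh),\ \min_{0\le k\le|\Sh|}\big[\|\xh-c(S_k)\|+U(c(S_k))\big]\Big\}.
\end{equation}
Computing $B$ takes $O(|\Sh|+1)$ least squares and eigenvalue problems, after $\Gamma_1$ and $\Gamma_2$ have been formed. It is finite for all data as soon as $\ell_1(\emptyset)>0$.

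\begin{theorem}\label{t2}
On the event of Theorem \ref{t1}, the following hold for every $\gamma>0$ and every minimizer $\xh$.
\begin{enumerate}
\item $\|x-\xh\|\le B(\xh)$.
\item If $\ell_1(\Sh)>0$ and $\kappa=f_+(\Sh)/f_-(\Sh)$, then
\begin{equation}\label{tight}
B(\xh)\le\kappa\|x-\xh\|+2f_+(\Sh)\eps_1+(1+\kappa)\eps_2 .
\end{equation}
\end{enumerate}
\end{theorem}

{\em Proof:} All the candidates are fitted, so part 1 follows from (\ref{main}) and the triangle inequality. The lower bound in (\ref{main}) gives $r(\xh)\le\eps_1+(\|x-\xh\|+\eps_2)/f_-(\Sh)$. Substituting this into $U(\xh)$ gives part 2. $\blacksquare$

By (\ref{tight}), no valid error bound, even one that knows $x$, improves on $B$ by more than the computable factor $\kappa$ and the noise terms. Since one event covers all $\gamma$, we may also choose $\gamma$ by minimizing $B$, with no loss of confidence.

\section{Comparing the Bounds for Gaussian Measurements}
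We use Gaussian matrices as a benchmark for the size of the bounds. Recall from \cite{LV} that
\begin{equation}
ERC(S)=1-\max_{\omega\notin T\cup S}\|(A_S'MA_S)^{-1}A_S'MA_\omega\|_1 .
\end{equation}
Call $S\subseteq\Delta$ {\em admissible} if this inverse exists and $ERC(S)>0$. Theorem 1 of \cite{LV} requires $\Delta$ to be admissible. Their Theorem 2 gives the bound $g^*=\min g(S)$ over admissible $S$, and the bound in their Theorem 3 is at least $g^*$. Their function $g(S)$ is a sum of nonnegative terms, one of which is $g_3\|x_{\Delta\setminus S}\|$ with $g_3\ge1$. Hence
\begin{equation}\label{glow}
g(S)\ge\|x_{\Delta\setminus S}\| .
\end{equation}

\begin{theorem}\label{t3}
There are absolute constants $c_0,C>0$ with the following property. Let $A$ have independent $\mathcal N(0,1/n)$ entries. Fix $T,\lambda,x_J$, with $|T|\le n/2$ or $\lambda\ge|T|/n$. Take $\alpha=1/m$ and suppose $K=\lfloor c_0n/\ln^5m\rfloor\ge1$. With probability at least $1-C/m$, the conclusions of Theorem \ref{t2} hold together with the following.
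\begin{enumerate}
\item Every minimizer with $|\Sh|\le K$ satisfies
\[
B(\xh)\le\Big(1+C\sqrt{(|\Sh|+1)\ln^5m/n}\Big)\|x-\xh\|+C\eps_1 .
\]
\item If $1\le k\le K/64$ and $\gamma\sqrt k\ge\eps_1+\|x^{(k)}\|$, then $|\Sh|<64k$ and $B(\xh)\le C\gamma\sqrt k$.
\item If $|\Delta|\le n$ and $m-|T\cup\Delta|\ge3\log_2m$, then every admissible set has fewer than $14\sqrt n$ elements. Consequently $g^*\ge\|x^{(\lfloor14\sqrt n\rfloor)}\|$.
\end{enumerate}
\end{theorem}

The proof is in Appendix C. As an example, let the entries of $x_\Delta$ have equal magnitude, with $\sqrt n\ll|\Delta|\le K/64$. In the setting of part 3,
\[
g^*\ge(1-o(1))\|x_\Delta\|,\qquad\text{while}\qquad
\inf_\gamma B(\xh)\le C\sqrt{\eps^2+\lambda\eta^2}.
\]
However small the noise, the earlier bound is essentially the error of ignoring $x_\Delta$. The new bound is at the noise level and does not use $\Delta$. By part 2, it suffices to search over powers of two for $\gamma$. When $\lambda\ge|T|/n$, the set $T$ may be larger than $n$.

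\section{Conclusions and Future Work}
Under sign symmetry, the error of reg-mod-BPDN can be bounded on both sides from the data, for estimated supports of nearly linear size. The required check is one eigenvalue condition, and its threshold is sharp. It remains open to find the right power of $\Lambda$, to obtain constants suited to moderate dimensions, and to prove in advance that the check keeps passing in recursive reconstruction.

\appendix

\subsection{Proof of Proposition \ref{p1}}
For part 1, let the columns be the vertices of a regular simplex. Their pairwise inner products are $-1/(m-1)$, and $A\mathbf1=0$. By symmetry, assume that most entries of $x$ equal $-1$. Let $S$ index the others, and let $q=|S|<m/2$. Then $z=x+\mathbf1$ equals $2$ on $S$ and $0$ elsewhere, and $Az=y$. If $q=0$, then $\xh=0$ and the claims are immediate.

Otherwise $\emin(G_{SS})=-(q-1)/(m-1)>-1/2$. Also $A_S'A_S\mathbf1=a\mathbf1$, where $a=(m-q)/(m-1)>1/2$. Put $\xh=(1-\gamma/(2a))z$, which is positive on $S$. Its residual is $(\gamma/a)A_S\mathbf1$. This has inner product $\gamma$ with each column in $S$, and $-\gamma q/(m-q)$ with each other column. Since $q/(m-q)<1$ and $A_S$ has full column rank, $\xh$ is the unique minimizer. The same computation gives $ERC(S)=1-q/(m-q)>0$. As $\gamma\to0$ we have $\xh\to z$, and $\|x-z\|=\sqrt m=\|x\|$.

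For part 2, take $A=[I\ F]$ with $F$ an orthogonal Hadamard matrix, so that $\nu=n^{-1/2}$. For $x=(0,s)$ with $s\in\{\pm1\}^n$, take $b=(Fs,0)$. $\blacksquare$

\subsection{Proof of Theorem \ref{t1}}
In the four lemmas and in Appendix D, all vectors are indexed by $J$, we write $x$ for $x_J$, and Assumption \ref{a1}(a) holds. The matrix $\Gamma$ is fixed and symmetric, with $G$ and $\nu$ as in Sec. III-A. For $\tau\ge0$ define
\[
\sigma_\tau(v)_j=\sgn(v_j)\,(|v_j|-\tau|x_j|)_+,\qquad
W_\tau(v)=\{j:|v_j|>\tau|x_j|\}.
\]
Neither depends on the signs of $x$.

\begin{lemma}\label{l1}
With probability at least $1-\alpha/4$, for all $g$ and all $\tau\ge0$,
\[
|\langle x,\sigma_\tau(Gg)\rangle|\le8\Lambda^2\nu\|g\|_1\,\|x_{W_\tau(Gg)}\| .
\]
\end{lemma}

\begin{lemma}\label{l2}
On the event of Lemma \ref{l1}, let $S\subseteq J$ be arbitrary, let $z$ be supported on $S$, and put $h=x-z$. There is a vector $\tilde h$ supported on $S$ with
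\[
\|\tilde h\|\le\sqrt2\|h\|,\qquad \|G(h-\tilde h)\|_\infty\le18\Lambda^2\nu\|h\| .
\]
\end{lemma}

\begin{lemma}\label{l3}
With probability at least $1-\alpha/4$, for all $k\ge0$,
\[
\|Gx^{(k)}\|_\infty\le2\sqrt\Lambda\,\nu\|x^{(k)}\|,\qquad
|\langle x^{(k)},Gx^{(k)}\rangle|\le4\Lambda\nu\|x^{(k)}\|^2 .
\]
\end{lemma}

\begin{lemma}\label{l4}
With probability at least $1-\alpha/2$, for all $S\subseteq J$ and all $z$ supported on $S$, the vector $h=x-z$ satisfies
\begin{equation}\label{quad}
\ell(\Gamma,S)\|h\|^2\le h'\Gamma h\le u(\Gamma,S)\|h\|^2 .
\end{equation}
\end{lemma}

Under Assumption \ref{a1}(a), Lemma \ref{l4} gives (\ref{quad}) for both $\Gamma_1$ and $\Gamma_2$ with probability at least $1-\alpha$. Under (b), we may multiply $A_J$ by an independent diagonal matrix $D$ of uniform signs without changing the law of $A$. This replaces $\Gamma_i$ by $D\Gamma_iD$ and leaves $\ell_i,u_i$ unchanged. Statement (\ref{quad}) for $(D\Gamma_iD,x_J)$ is the same as for $(\Gamma_i,Dx_J)$. Conditioning on $A$ therefore gives the same probability. We work on this event.

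For any $q\in\mathbb R^n$,
\begin{equation}\label{ridge}
q'Mq=\min_v\big(\|q-A_Tv\|^2+\lambda\|v\|^2\big),
\end{equation}
and the minimum is attained at $v=H^{-1}A_T'q$. Let $b$ be fitted, $h=x_J-b_J$ and $e=x_T-\mh_T$. Then $y-A_T\mh_T-A_Jb_J=A_Jh+A_Te+w$. By (\ref{fit}) and (\ref{ridge}),
\[
r(b)=\|M^{1/2}(A_Jh+A_Te+w)\|,\qquad
b_T-x_T=Zh+H^{-1}(A_T'w-\lambda e).
\]
Taking $v=e$ in (\ref{ridge}) shows that
\begin{equation}\label{noise}
\|M^{1/2}(A_Te+w)\|\le\eps_1 .
\end{equation}
Since $\|h\|^2+\|Zh\|^2=h'\Gamma_2h$, the triangle inequality gives
\[
\big|r(b)-\sqrt{h'\Gamma_1h}\big|\le\eps_1,\qquad
\big|\|x-b\|-\sqrt{h'\Gamma_2h}\big|\le\eps_2 .
\]
If $\ell_1(S)>0$, then (\ref{quad}) and $\Gamma_2\succeq I$ give
\[
f_-(S)\sqrt{h'\Gamma_1h}\le\sqrt{h'\Gamma_2h}\le f_+(S)\sqrt{h'\Gamma_1h}.
\]
The last two displays imply (\ref{main}). $\blacksquare$

\subsection{Proof of Theorem \ref{t3}}
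Assumption \ref{a1}(b) holds, and we work on the event (\ref{quad}) for $\Gamma_1$ and $\Gamma_2$. We use the following standard fact \cite[Ch. 9]{FR}. For a fixed set of $s$ columns, the largest singular value is at most $1+\sqrt{s/n}+t$, and the smallest is at least $1-\sqrt{s/n}-t$, each with probability at least $1-e^{-nt^2/2}$. For constant $t$ the failure probability is at most $1/m$, because $K\ge1$ and $c_0$ is small.

\subsubsection{Part 1}
If $|T|\le n/2$, the singular values of $A_T$ are bounded below by a constant, and $M$ has at least $n/2$ eigenvalues equal to one. Otherwise $\lambda\ge|T|/n>1/2$ and $\|A_T\|^2\le C\lambda$, so $M=\lambda(A_TA_T'+\lambda I)^{-1}\succeq cI$. In both cases the singular value decomposition of $A_T$ gives
\[
a_1:=\mathrm{tr}(M)/n\in[c,1],\qquad \|H^{-1}A_T'\|\le C,\qquad \lambda\|H^{-1}\|\le C\sqrt\lambda .
\]
In particular $\eps_2\le C\eps_1$.

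Condition on $A_T$. Put $N_1=M$, $N_2=A_TH^{-2}A_T'$ and $a_2=1+\mathrm{tr}(N_2)/n\in[1,C]$. Then $\Gamma_1=A_J'N_1A_J$ and $\Gamma_2=I+A_J'N_2A_J$. For a fixed unit vector $v$, the form $v'A_J'N_iA_Jv$ is an average of $n$ independent $\chi^2_1$ variables with weights in $[0,C]$. Bernstein's inequality gives
\[
\Pr(|v'\Gamma_iv-a_i|>t)\le2e^{-cnt^2},\qquad 0<t\le1 .
\]
There are at most $m^s$ supports of size $s$, and the unit sphere on each has a $1/4$-net of at most $9^s$ points. Hence, with probability at least $1-1/m$,
\begin{equation}\label{rip}
\|(\Gamma_i)_{SS}-a_iI\|\le C\sqrt{|S|\ln m/n}\qquad(i=1,2,\ \ |S|\le K+1).
\end{equation}
The cases $|S|\le2$ also control the diagonal and the off-diagonal entries of $\Gamma_i$. Since $\Lambda\le C\ln m$, for $|S|\le K$ both $\ell_i(S)$ and $u_i(S)$ lie within $C\theta$ of $a_i$, where $\theta=\sqrt{(|S|+1)\ln^5m/n}$. Choose $c_0$ so that these deviations, and those in (\ref{rip}), are at most $a_1/2$. Then $f_+\le C$ and $\kappa\le1+C\theta$, and (\ref{tight}) proves part 1.

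\subsubsection{Part 2}
This is the usual RIP argument for the sparsity of Lasso solutions; see \cite{Fo}. Put $\Phi=M^{1/2}A_J$ and $\tilde y=M^{1/2}(y-A_T\mh_T)$. By (\ref{ridge}), $\xh_J$ minimizes $\frac12\|\tilde y-\Phi z\|^2+\gamma\|z\|_1$. By (\ref{rip}), every $K$-sparse $v$ satisfies $\frac{a_1}2\|v\|^2\le\|\Phi v\|^2\le2a_1\|v\|^2$.

Let $z=x_J-x^{(k)}$, with support $R$. Put $\xi=\tilde y-\Phi z$ and $d=\xh_J-z$. Then (\ref{quad}) and (\ref{noise}) give $\|\xi\|\le\eps_1+2\|x^{(k)}\|\le2\gamma\sqrt k$. The optimality condition $\Phi'(\xi-\Phi d)\in\gamma\,\partial\|\xh_J\|_1$ implies
\[
\|\Phi d\|^2\le\|\xi\|\|\Phi d\|+\gamma(\|d_R\|_1-\|d_{J\setminus R}\|_1).
\]
Split $J\setminus R$ into blocks $R_1,R_2,\dots$ of size $4k$, in decreasing order of $|d_j|$. Then $\sum_{i\ge2}\|d_{R_i}\|\le\|d_{J\setminus R}\|_1/(2\sqrt k)$, and so
\[
\|d_R\|_1\le\sqrt k\,\|d_{R\cup R_1}\|\le\sqrt{2k/a_1}\,\|\Phi d\|+\|d_{J\setminus R}\|_1 .
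\]
It follows that $\|\Phi d\|\le\|\xi\|+\gamma\sqrt{2k/a_1}$. Therefore $r(\xh)=\|\xi-\Phi d\|\le(4+\sqrt{2/a_1})\gamma\sqrt k$.

For any $S\subseteq\Sh$ with $|S|\le K$, optimality gives
\[
\gamma\sqrt{|S|}=\|\Phi_S'(\xi-\Phi d)\|\le\sqrt{2a_1}\,r(\xh)<8\gamma\sqrt k .
\]
As $64k\le K$, this forces $|\Sh|<64k$. Finally $B(\xh)\le U(\xh)\le C(r(\xh)+\eps_1)\le C\gamma\sqrt k$.

\subsubsection{Part 3}
Condition on $A_{T\cup\Delta}$, on the event $\|A_\Delta\|\le3$. Fix $S\subseteq\Delta$ with $s=|S|\ge14\sqrt n$ and $A_S'MA_S$ invertible. Put $Y=MA_S(A_S'MA_S)^{-1}$. Since $A_S'Y=I$, we have $Y'Y\succeq I/9$.

For $\omega\notin T\cup\Delta$, the vector $Y'A_\omega$ is Gaussian with covariance $Y'Y/n$. Its density is at most $(9n/(2\pi))^{s/2}$. The unit $\ell_1$ ball has volume $2^s/s!\le(2e/s)^s$. Thus
\[
\Pr(\|Y'A_\omega\|_1<1)\le\Big(\frac{6e\sqrt n}{\sqrt{2\pi}\,s}\Big)^s\le2^{-s}.
\]
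There are at least $3\log_2m$ independent such columns, so $S$ is admissible with probability at most $m^{-3s}$. Summing over at most $m^s$ sets of each size gives a total of at most $1/m$. Now apply (\ref{glow}). $\blacksquare$

\subsection{Proof of Lemmas \ref{l1}, \ref{l2}, \ref{l3}, \ref{l4}}
We use Hoeffding's inequality in the following form. For a vector $a$ that does not depend on the signs,
\begin{equation}\label{hoef}
\Pr\Big(|\langle x,a\rangle|>t\big(\textstyle\sum_jx_j^2a_j^2\big)^{1/2}\Big)\le2e^{-t^2/2}.
\end{equation}

\subsubsection{Proof of Lemma \ref{l1}}
The claim is trivial if $\nu\|g\|_1=0$. Scaling $g$ and $\tau$ together, we may assume $\nu\|g\|_1=1$. Then $v=Gg$ is a convex combination of the columns of $\pm G/\nu$. These are at most $2m$ vectors in $[-1,1]^J$, which we call atoms.

{\em Step 1: nets that approximate from below.} For $i\ge1$, consider all averages of $2\Lambda4^i$ atoms, with repetition allowed. Soft-threshold every coordinate of each average at level $2^{-i}$, and call the resulting set $V_i$. Put $V_0=\{0\}$. Since $\ln(2m)\le\Lambda$, we have $|V_i|\le\exp(2\Lambda^24^i)$.

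Sample $2\Lambda4^i$ atoms independently with the weights that represent $v$. By Hoeffding's inequality for bounded variables, their average differs from $v$ by more than $2^{-i}$ in some coordinate with probability at most $2me^{-\Lambda}<1$. Take an average for which this does not happen, and threshold it. We obtain $v^i\in V_i$ such that, for every $j$,
\begin{equation}\label{below}
v^i_j\text{ lies between }0\text{ and }v_j,\qquad |v_j-v^i_j|\le2^{1-i}.
\end{equation}
This also holds for $v^0=0$. Both $v^i_j$ and $v^{i-1}_j$ lie on the same side of $v_j$, so $\|v^i-v^{i-1}\|_\infty\le2^{2-i}$.

{\em Step 2: the event.} For $(p,q)\in V_i\times V_{i-1}$, put $a(\tau)=\sigma_\tau(p)-\sigma_\tau(q)$ and $F(\tau)=\langle x,a(\tau)\rangle$. The breakpoints of the pair are $0$ and the numbers $|p_j|/|x_j|$ and $|q_j|/|x_j|$ with $x_j\ne0$. There are at most $2m+1$ of them, and they do not depend on the signs. The function $F$ is continuous, affine between consecutive breakpoints, and zero from the last breakpoint on.

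Let $\mathcal E$ be the event that
\begin{equation}\label{event}
|F(\tau)|\le\tfrac52\Lambda2^i\big(\textstyle\sum_jx_j^2a_j(\tau)^2\big)^{1/2}
\end{equation}
for every $i\ge1$, every pair and every breakpoint $\tau$. Level $i$ has at most $\exp(\frac52\Lambda^24^i)$ pairs. By (\ref{hoef}),
\[
\Pr(\mathcal E^c)\le\sum_{i\ge1}2(2m+1)\exp\big(-\tfrac58\Lambda^24^i\big)\le10m\,e^{-5\Lambda^2/2}\le\alpha/4 .
\]

{\em Step 3: chaining.} Assume $\mathcal E$. Fix $v$ and $\tau$, and let $W=W_\tau(v)$. Take $(p,q)=(v^i,v^{i-1})$. Either $F(\tau)=0$, or $\tau\in[\tau_0,\tau_1)$ for consecutive breakpoints $\tau_0,\tau_1$.

In the second case, suppose $x_j\ne0$ and $\sigma_{\tau_0}(p)_j\ne0$. Then $|p_j|/|x_j|$ is a breakpoint above $\tau_0$, so it is at least $\tau_1$ and exceeds $\tau$. By (\ref{below}), $j\in W$. The same reasoning applies to $q$, and to $\tau_1$ in place of $\tau_0$. So only indices in $W$ contribute to (\ref{event}) at $\tau_0$ and $\tau_1$. Soft thresholding is $1$-Lipschitz in each coordinate, so $|a_j|\le2^{2-i}$. By interpolation,
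\[
|\langle x,\sigma_\tau(v^i)-\sigma_\tau(v^{i-1})\rangle|\le10\Lambda\|x_W\| .
\]
Let $i_*=\lceil\frac12\log_2m\rceil$. Since $\ln m\le\Lambda-2$, we have $i_*\le0.73\Lambda$. By (\ref{below}), the vector $\sigma_\tau(v)-\sigma_\tau(v^{i_*})$ is supported on $W$ and has entries of size at most $2/\sqrt m$. Its inner product with $x$ is at most $2\|x_W\|$ in absolute value. Summing over the levels gives
\[
|\langle x,\sigma_\tau(v)\rangle|\le(10\Lambda i_*+2)\|x_W\|\le8\Lambda^2\|x_W\| .\qquad\blacksquare
\]

\subsubsection{Proof of Lemma \ref{l2}}
Let $R=J\setminus S$, and extend subvectors by zeros. If $x_R=0$, take $\tilde h=h$. Otherwise, we first show that for every $g$, with $v=Gg$,
\begin{equation}\label{dual}
\langle v,x_R\rangle\le\big(\|v_S\|+18\Lambda^2\nu\|g\|_1\big)\|x_R\| .
\end{equation}
Take any $a>\|v_S\|$. Put $\tau=a/(2\|x_R\|)$ and $\sigma=\sigma_\tau(v)$. For every $j$,
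\[
x_jv_j\le x_j\sigma_j+\tau x_j^2,\qquad
|x_j\sigma_j|=|x_j|(|v_j|-\tau|x_j|)_+\le\frac{v_j^2}{4\tau}.
\]
Use the first inequality on $R$ and the second on $S$. This gives
\[
\langle v,x_R\rangle\le\langle x,\sigma\rangle+\tau\|x_R\|^2+\frac{\|v_S\|^2}{4\tau}
\le\langle x,\sigma\rangle+a\|x_R\| .
\]
On $W=W_\tau(v)$ we have $|x_j|<|v_j|/\tau$. Therefore
\[
\|x_W\|^2\le\|x_R\|^2+\|v_S\|^2/\tau^2\le5\|x_R\|^2 .
\]
Apply Lemma \ref{l1}, note that $8\sqrt5<18$, and let $a\downarrow\|v_S\|$. This proves (\ref{dual}).

The left side of (\ref{dual}) is $\langle g,Gx_R\rangle$. The right side is the support function, at $g$, of the compact convex set
\[
\big\{Gp+q:\ \supp(p)\subseteq S,\ \|p\|\le\|x_R\|,\ \|q\|_\infty\le18\Lambda^2\nu\|x_R\|\big\}.
\]
By the separation theorem, $Gx_R=Gp+q$ for some such $p$ and $q$. Put $\tilde h=h_S+p$. Since $h_R=x_R$, we get $G(h-\tilde h)=q$ and $\|\tilde h\|\le\|h_S\|+\|h_R\|\le\sqrt2\|h\|$. $\blacksquare$

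\subsubsection{Proof of Lemma \ref{l3}}
The support of $x^{(k)}$ depends only on the magnitudes, and only $k<m$ matters. By (\ref{hoef}), the first bound fails for some $k$ and some coordinate with probability at most $2m^2e^{-2\Lambda}\le\alpha/32$.

The variable $X=\langle x^{(k)},Gx^{(k)}\rangle$ is a polynomial of degree two in the signs. As $G$ has zero diagonal, $\mathbb EX^2\le2\nu^2\|x^{(k)}\|^4$. For such polynomials and $p\ge2$, hypercontractivity gives $(\mathbb E|X|^p)^{1/p}\le(p-1)(\mathbb EX^2)^{1/2}$ \cite[Theorem 9.21]{OD}. Markov's inequality with $p=\Lambda$ yields
\[
\Pr(|X|>4\Lambda\nu\|x^{(k)}\|^2)\le(\sqrt2/4)^\Lambda\le e^{-\Lambda}.
\]
The union over $k$ has probability at most $\alpha/8$. $\blacksquare$

\subsubsection{Proof of Lemma \ref{l4}}
Work on the events of Lemmas \ref{l1} and \ref{l3}. Let $k=|S|$ and $t=x^{(k)}$. Deleting the $k$ largest entries leaves the least energy, so $\|t\|\le\|x_{J\setminus S}\|\le\|h\|$.

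Let $R$ index those $k$ largest entries, and put $g=h-t$. Then $g$ is supported on $S\cup R$, and $t$ vanishes on $R$. With $\tilde h$ from Lemma \ref{l2},
\[
\|g\|_1\le\|h_{S\cup R}\|_1+\|t_S\|_1\le3\sqrt k\|h\|,\qquad
\|\tilde h\|_1\le\sqrt{2k}\|h\| .
\]
Since $G$ is symmetric,
\[
h'Gh-\tilde h'G\tilde h=(g+\tilde h)'G(h-\tilde h)+(g-\tilde h)'Gt+t'Gt .
\]
By Lemmas \ref{l2} and \ref{l3} and $\Lambda\ge3$, the absolute value of the right side is at most
\[
\Big[(3+\sqrt2)\sqrt k\,\big(18\Lambda^2+2\sqrt\Lambda\big)+4\Lambda\Big]\nu\|h\|^2
\le85\Lambda^2\nu\sqrt{k+1}\,\|h\|^2 .
\]
The matrix $G_{SS}$ has trace zero, so $\emin(G_{SS})\le0\le\emax(G_{SS})$. Together with $\|\tilde h\|^2\le2\|h\|^2$, this gives
\[
2\,\emin(G_{SS})\|h\|^2\le\tilde h'G\tilde h\le2\,\emax(G_{SS})\|h\|^2 .
\]
Adding the diagonal part $\sum_j\Gamma_{jj}h_j^2$ proves (\ref{quad}). $\blacksquare$

\begin{thebibliography}{99}
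\bibitem{LV} W. Lu and N. Vaswani, ``Regularized modified BPDN for noisy sparse reconstruction with partial erroneous support and signal value knowledge,'' {\em IEEE Trans. Signal Process.}, 2012. arXiv:1002.0019.
\bibitem{VZ} N. Vaswani and J. Zhan, ``Recursive recovery of sparse signal sequences from compressive measurements: A review,'' {\em IEEE Trans. Signal Process.}, 2016. arXiv:1602.04518.
\bibitem{Tr06} J. A. Tropp, ``Just relax: Convex programming methods for identifying sparse signals in noise,'' {\em IEEE Trans. Inf. Theory}, 2006.
\bibitem{JN1} A. Juditsky and A. Nemirovski, ``On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization,'' {\em Math. Program.}, 2011. arXiv:0809.2650.
\bibitem{JN2} A. Juditsky and A. Nemirovski, ``Accuracy guarantees for $\ell_1$-recovery,'' {\em IEEE Trans. Inf. Theory}, 2011. arXiv:1008.3651.
\bibitem{TN} G. Tang and A. Nehorai, ``Verifiable and computable performance analysis of sparsity recovery,'' arXiv:1102.4868, 2011.
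\bibitem{DKWB} Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira, ``The average-case time complexity of certifying the restricted isometry property,'' {\em IEEE Trans. Inf. Theory}, 2021. arXiv:2005.11270.
\bibitem{GFV} R. Gribonval, R. M. Figueras i Ventura and P. Vandergheynst, ``A simple test to check the optimality of a sparse signal approximation,'' {\em Signal Process.}, vol. 86, pp. 496--510, 2006.
\bibitem{BJM} M. Babaie-Zadeh, C. Jutten and H. Mohimani, ``On the error of estimating the sparsest solution of underdetermined linear systems,'' {\em IEEE Trans. Inf. Theory}, 2011. arXiv:1112.0789.
\bibitem{CR} E. Cand\`es and J. Romberg, ``Sparsity and incoherence in compressive sampling,'' {\em Inverse Problems}, 2007.
\bibitem{Tr08} J. A. Tropp, ``On the conditioning of random subdictionaries,'' {\em Appl. Comput. Harmon. Anal.}, 2008.
\bibitem{CP} E. Cand\`es and Y. Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' {\em Ann. Statist.}, 2009.
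\bibitem{Tr10} J. A. Tropp, ``The sparsity gap: Uncertainty principles proportional to dimension,'' arXiv:1003.0415, 2010.
\bibitem{Ward} R. Ward, ``Compressed sensing with cross validation,'' {\em IEEE Trans. Inf. Theory}, 2009. arXiv:0803.1845.
\bibitem{BEM} M. Bayati, M. A. Erdogdu and A. Montanari, ``Estimating LASSO risk and noise level,'' {\em Proc. NIPS}, 2013.
\bibitem{RV} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' {\em Comm. Pure Appl. Math.}, 2008.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' {\em Proc. COLT}, 2015.
\bibitem{KW} F. Krahmer and R. Ward, ``New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property,'' {\em SIAM J. Math. Anal.}, 2011.
\bibitem{Fu} J.-J. Fuchs, ``On sparse representations in arbitrary redundant bases,'' {\em IEEE Trans. Inf. Theory}, 2004.
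\bibitem{FR} S. Foucart and H. Rauhut, {\em A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{Fo} S. Foucart, ``The sparsity of LASSO-type minimizers,'' {\em Appl. Comput. Harmon. Anal.}, 2023.
\bibitem{OD} R. O'Donnell, {\em Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\end{thebibliography}
\end{document}
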